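# How many past curves does a functional ARMA predictor need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the prediction error of a causal functional ARMA$(p,q)$ process with injective noise covariance depends on the number $n$ of observed curves. For generic Hilbert–Schmidt parameters it does not depend on $n$ at all: one curve determines the state of the process and, if $p\ge1$, its entire past. For random parameter operators with independent rows, a zero–one law gives the exact smoothness threshold for this effect. For $q\ge 1$ a second threshold decides whether the one-step predictor is a bounded operator. We then consider the MA$(1)$ process with a Gaussian random operator from a standard simulation design, with known covariances. For fixed $n$ we find the exact order of the error caused by keeping only $d$ principal component scores. It is $d^{-1+(4a)^{-n}}$ for noise standard deviations $j^{-a}$, $a\ge1$. For geometrically decaying standard deviations it is the $n$-fold iterated logarithm of $d$, divided by $d$.

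## 1 Introduction

A forecaster of daily curves, such as the velocity profile on a highway, has two choices to make: the number $n$ of past days, and the number $d$ of functional principal component (FPC) scores kept from each day. Klepsch, Klüppelberg and Wei [12] study the resulting *vector best linear predictor* for functional ARMA processes, and select an MA$(1)$ model for their traffic data. Their benchmark is the error $\sigma^2_{n,h}$ of the $h$-step *functional best linear predictor*, which uses $n$ complete curves.

We ask how this benchmark depends on $n$. For a scalar MA$(1)$ process every additional observation helps, since an observation mixes two innovations that cannot be told apart. In a function space they can typically be told apart exactly.

The functional best linear predictor is treated in Bosq [4, 5], who points out that it need not be a bounded operator of the data and gives a criterion for boundedness. If it is Hilbert–Schmidt, Theorem 4.11 of [12] bounds the additional error of the vector predictor by a multiple of the unexplained variance $\sum_{l>d}\lambda_l$. This extends a result of Aue, Dubart Norinho and Hörmann [2] for autoregressions. With a moving average part, [12] verifies the hypothesis for two special MA$(1)$ models, with a nilpotent operator or one that commutes with the noise covariance. Klepsch and Klüppelberg [11] give upper bounds for invertible processes as $n$ and $d$ grow together. Seo [16] shows that predictors based on dimension reduction approach the minimal error under mild conditions. Mas and Roche [14] obtain minimax rates for estimated AR$(1)$ predictors, assuming that the operator maps into the Cameron–Martin space of the noise.

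We prove the following, always for causal models with injective noise covariance.

* For a dense $G_\delta$ set of Hilbert–Schmidt parameters, the last curve predicts as well as the infinite past and all past innovations together. No invertibility is needed. If $p\ge1$, one curve determines all earlier ones (Theorem 3.2, Corollary 3.4).
* For $q\ge1$ and random operators with independent, identically distributed rows up to scale, there are exactly three regimes, separated by the convergence of two explicit series. The hypothesis of [12] holds for one-step prediction only in the smoothest one (Corollary 4.3).
* For an MA$(1)$ process whose operator is drawn as in the simulations of [2], without truncating the basis, we find the exact order of the additional error of the vector predictor for each fixed $n$. Here the noise standard deviations must decay at least like $1/j$, in the sense of Assumption 4.4. The error is of larger order than $\sum_{l>d}\lambda_l$, in the geometric case exponentially so (Theorem 4.5).

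Thus earlier curves are worthless to the functional predictor in this design, while each of them improves the *rate* of the vector predictor. We know of no earlier exact rate of this kind.

Several ingredients have a history. That dense operator ranges can intersect trivially goes back to von Neumann; see Fillmore and Williams [10]. Exact recovery from one infinite-dimensional observation underlies the perfect classification of Delaigle and Hall [7], and the reconstruction of the past of a stochastic delay equation in Scheutzow [15]. Our zero–one law is a version of Driscoll's theorem [9, 13] that holds simultaneously for all elements of the range of a random operator.

Section 2 fixes notation. Section 3 treats the information in a single curve. Section 4 deals first with the functional and then with the vector predictor. Section 5 applies the results to the simulation design, and Section 6 concludes.

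## 2 Methodology

Let $H=L^2([0,1])$. We write $\mathcal L$ and $\mathcal S$ for bounded and Hilbert–Schmidt operators, and $\operatorname{ran}$ for the range, not its closure. Throughout, $(\varepsilon_n)_{n\in\mathbb Z}$ is white noise in $H$: centred, square integrable and uncorrelated. Its covariance operator $C$ is assumed **injective**, with
$$Ce_i=s_i^2e_i,\qquad s_1\ge s_2\ge\dots>0,$$
for an orthonormal basis $(e_i)$. The space $\operatorname{ran}C^{1/2}$ is the *Cameron–Martin space* of the noise.

For a centred square integrable random element $Y$ of a Hilbert space, $\mathcal H(Y)$ denotes the closed span in $L^2(\Omega)$ of its coordinates $\langle Y,v\rangle$. If $\zeta\in\mathcal H(Y)$ and $E[\zeta Y]=0$, then $\zeta=0$. Bessel's inequality for the orthonormal variables $\langle\varepsilon_n,e_i\rangle/s_i$ gives
$$E[\zeta\varepsilon_n]\in\operatorname{ran}C^{1/2},\qquad \zeta\in L^2(\Omega).\tag{2.1}$$

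Put $X^{(n)}=(X_n,\dots,X_1)$. The functional best linear predictor $\widehat X^G_{n+h}$ is the projection of $X_{n+h}$ on the closure of $\{gX^{(n)}:g\in\mathcal L(H^n,H)\}$ in $L^2_H$. Equivalently, each coordinate of $X_{n+h}$ is projected on $\mathcal H(X^{(n)})$. We set $\sigma_{n,h}^2=E\|X_{n+h}-\widehat X^G_{n+h}\|^2$.

Let $(\lambda_l,\nu_l)$ be the eigenpairs of the covariance operator $C_X$ of $X_0$, in decreasing order. Let $P_d$ project on the span of $\nu_1,\dots,\nu_d$; on $H^n$ it acts componentwise. The vector predictor $\widehat X_{n+1}$ of [12, Algorithm 1] projects each coordinate of $P_dX_{n+1}$ on $\mathcal H(P_dX^{(n)})$.

We use two published results.

* *Douglas [8].* For bounded operators, $\operatorname{ran}A\subset\operatorname{ran}B$ if and only if $A=BT$ with $T$ bounded.
* *Davidson and Szarek [6, Theorem II.13].* Consider an $I\times J$ matrix of independent standard normal variables, $I\ge J$, and let $u>0$. Its largest singular value exceeds $\sqrt I+\sqrt J+u$ with probability at most $e^{-u^2/2}$. Its smallest is below $\sqrt I-\sqrt J-u$ with probability at most $e^{-u^2/2}$.

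## 3 Functional ARMA processes

For $p+q\ge1$ consider
$$X_n=\sum_{i=1}^p\phi_iX_{n-i}+\sum_{j=1}^q\theta_j\varepsilon_{n-j}+\varepsilon_n=RS_{n-1}+\varepsilon_n,\tag{3.1}$$
where $R=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)\in\mathcal L(H^{p+q},H)$ and
$$S_n=(X_n,\dots,X_{n-p+1},\varepsilon_n,\dots,\varepsilon_{n-q+1}).$$

Whenever we speak of the process, we assume that some power of the companion operator of $\phi_1,\dots,\phi_p$ has norm less than one. This condition is void for $p=0$, and it defines a non-empty open set of parameters. It gives the stationary causal solution $X_n=\sum_{j\ge0}\psi_j\varepsilon_{n-j}$ with $\psi_0=I$ [12, Theorem 3.8].

The state satisfies $S_n=FS_{n-1}+J\varepsilon_n$ with bounded $F$, where $Jx$ has $x$ in the positions of $X_n$ and $\varepsilon_n$ (when present) and zeros elsewhere. Consequently
$$X_{n+h}=\sum_{j=0}^{h-1}\psi_j\varepsilon_{n+h-j}+RF^{h-1}S_n.\tag{3.2}$$

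### 3.1 The information in one curve

**Definition 3.1.** For $\alpha>0$, we call $R$ *$\alpha$-transversal* if $Rx\in\operatorname{ran}C^\alpha$ implies $x=0$.

A $\frac12$-transversal operator is $1$-transversal, and hence injective. In finite dimensions there are no such operators.

**Theorem 3.2.** *Let $R$ be $\frac12$-transversal.*

*(i) $\mathcal H(X_n)=\mathcal H(\varepsilon_n)\oplus\mathcal H(S_{n-1})$. This space equals $\mathcal H(\varepsilon_n,\dots,\varepsilon_{n-q})$ if $p=0$, and $\mathcal H(\varepsilon_k:k\le n)$ if $p\ge1$.*

*(ii) For all $n,h\ge1$, the predictor $\widehat X^G_{n+h}=RF^{h-1}S_n$ is a function of $X_n$ alone, and*
$$\sigma^2_{n,h}=\sum_{j=0}^{h-1}\operatorname{tr}(\psi_jC\psi_j^*).$$

*(iii) If $p\ge1$, every $X_k$ with $k\le n$ is almost surely a measurable function of $X_n$. In particular, for i.i.d. noise the process is not strongly mixing.*

*Proof.* (i) By causality the sum is orthogonal, and it contains $\mathcal H(X_n)$. Let $\zeta$ in the sum be orthogonal to $\mathcal H(X_n)$. Then
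$$0=E[\zeta X_n]=E[\zeta\varepsilon_n]+R\,E[\zeta S_{n-1}].$$
By (2.1) and transversality, $E[\zeta S_{n-1}]=0$. Hence also $E[\zeta\varepsilon_n]=0$, and $\zeta=0$. This proves the identity and the case $p=0$. If $p\ge1$, then $\mathcal H(X_n)$ contains $\mathcal H(\varepsilon_n)$ and $\mathcal H(X_{n-1})$, and we iterate.

(ii) By (i), $\mathcal H(S_n)\subset\mathcal H(X_n)$. The first term of (3.2) is uncorrelated with $X^{(n)}$.

(iii) By (i), each coordinate of $X_k$ is an $L^2$-limit of linear functionals of $X_n$. Take $A\in\sigma(X_0)$ with $0<P(A)<1$. Up to a null set, $A$ lies in $\sigma(X_n)$ for every $n\ge0$. So all strong mixing coefficients are at least $P(A)(1-P(A))$. $\square$

Part (iii) allows Gaussian noise, whereas the scalar non-mixing example of Andrews [1] has discrete noise. Sufficient conditions for mixing of functional autoregressions are given by Suzuki and Terada [17].

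### 3.2 Random and generic parameter operators

Let $\kappa_i>0$ with $\sum_i\kappa_i^2<\infty$. Let $\eta_1,\eta_2,\dots$ be i.i.d. and centred in $H^{p+q}$, with $E\|\eta_1\|^4<\infty$ and injective covariance operator $K$. Then
$$Rx=\sum_{i\ge1}\kappa_i\langle\eta_i,x\rangle e_i\tag{3.3}$$
is almost surely Hilbert–Schmidt. The operator is drawn once and then fixed, so prediction errors are expectations over the noise only.

**Theorem 3.3.** *The operator (3.3) is almost surely injective. For $\alpha>0$:*

*(i) if $\sum_i\kappa_i^2s_i^{-4\alpha}<\infty$, then almost surely $\operatorname{ran}R\subset\operatorname{ran}C^\alpha$;*

*(ii) if $\sum_i\kappa_i^2s_i^{-4\alpha}=\infty$, then almost surely $R$ is $\alpha$-transversal.*

*Proof.* We have $Rx\in\operatorname{ran}C^\alpha$ if and only if $\sum_i\kappa_i^2s_i^{-4\alpha}\langle\eta_i,x\rangle^2<\infty$. In case (i), $\sum_i\kappa_i^2s_i^{-4\alpha}\|\eta_i\|^2$ has finite expectation, which proves the claim.

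In case (ii) put $w_i=\min(1,\kappa_i^2s_i^{-4\alpha})$. Then $V_l=\sum_{i\le l}w_i\to\infty$, and by independence
$$E\Big\|V_l^{-1}\sum_{i\le l}w_i\,\eta_i\otimes\eta_i-K\Big\|_{\mathcal S}^2\le V_l^{-2}\sum_{i\le l}w_i^2\,E\|\eta_1\|^4\le\frac{E\|\eta_1\|^4}{V_l}\to0.$$
A subsequence converges almost surely. On that event, for all $x\ne0$ simultaneously,
$$V_l^{-1}\sum_{i\le l}w_i\langle\eta_i,x\rangle^2\to\langle Kx,x\rangle>0$$
along the subsequence. Hence $\sum_iw_i\langle\eta_i,x\rangle^2=\infty$. The same argument with $w_i\equiv1$ gives injectivity. $\square$

These conclusions persist when the $\phi_i$ and $\theta_j$ are multiplied by non-zero scalars, even ones depending on $R$. So the operators may be rescaled to ensure causality.

**Corollary 3.4.** *The $\frac12$-transversal operators form a dense $G_\delta$ subset of $\mathcal S(H^{p+q},H)$.*

*Proof.* Take $\kappa_i=s_i$ and Gaussian $\eta_i$. Then (3.3) is a Gaussian element of $\mathcal S(H^{p+q},H)$ with injective covariance, so its law has full support. Theorem 3.3(ii) gives density.

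Let $(o_j)$ be an orthonormal basis of $H^{p+q}$. The complement of our set is the union over $j,k\in\mathbb N$ of
$$\{R:\ Rx=C^{1/2}u\text{ for some }x,u\text{ with }\|x\|\le1,\ \|u\|\le k,\ \langle x,o_j\rangle\ge1/k\}.$$
Each of these sets is closed, as one sees by passing to weakly convergent subsequences of $x$ and $u$. $\square$

**Example 3.5.** Let the noise be Brownian motion, so that $\operatorname{ran}C^{1/2}$ consists of absolutely continuous functions. If the kernels of the $\phi_i$ and $\theta_j$ are non-zero multiples of independent Brownian sheets, then $\kappa_i=s_i$ and Theorem 3.2 applies almost surely.

A deterministic example with $p+q=1$ is $Rx(t)=b(t)\int_0^tx(u)\,du$, with $b$ continuous and nowhere differentiable. If $Rx$ were absolutely continuous and $x\neq0$, then $b$ would be absolutely continuous on an interval where the integral does not vanish.

## 4 Prediction of functional ARMA processes

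### 4.1 Functional best linear predictor

**Theorem 4.1.** *Let $n\ge1$.*

*(i) If $\operatorname{ran}R\subset\operatorname{ran}C$, then for every $h$ we have $\widehat X^G_{n+h}=gX^{(n)}$ for some $g\in\mathcal S(H^n,H)$.*

*(ii) If $q\ge1$, $R$ is injective and $\operatorname{ran}R\subset\operatorname{ran}C^{1/2}$, then $\sigma^2_{n,1}>\operatorname{tr}C$.*

*(iii) If $q\ge1$ and $R$ is $1$-transversal, there is no $g\in\mathcal L(H^n,H)$ with $\widehat X^G_{n+1}=gX^{(n)}$.*

The proof uses the following lemma.

**Lemma 4.2.** *If $q\ge1$ and $R$ is injective, there is no $g\in\mathcal L(H^n,H)$ with $RS_n=gX^{(n)}$.*

*Proof.* Otherwise $\pi(B)X_{n+1}=\varepsilon_{n+1}$, where $B$ is the backshift and $\pi$ is a polynomial with bounded coefficients and $\pi(0)=I$. Put
$$\phi(z)=I-\sum_i\phi_iz^i,\qquad\theta(z)=I+\sum_j\theta_jz^j,\qquad\psi(z)=\sum_j\psi_jz^j.$$
Since $C$ has dense range, comparing coefficients of the noise gives $\pi\psi=I$ and $\phi\psi=\theta$ as formal power series. The series $\psi$ is invertible, so $\phi=\theta\pi$.

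Let $\pi_r\ne0$ be the leading coefficient of $\pi$. The coefficient of $z^{r+q}$ gives $\phi_{r+q}+\theta_q\pi_r=0$, where $\phi_k=0$ for $k>p$. Thus for every $x$, $R$ annihilates a vector with an entry $\pi_rx$. This contradicts injectivity. $\square$

*Proof of Theorem 4.1.* With $F_0=F-JR$ we have $S_k=F_0S_{k-1}+JX_k$, so
$$S_k=F_0^kS_0+\sum_{l=1}^kF_0^{k-l}JX_l.\tag{4.1}$$
For $k=1,\dots,n$ define
$$U_k=X_k-R\sum_{l<k}F_0^{k-1-l}JX_l=\varepsilon_k+RF_0^{k-1}S_0 .$$
We write this as $U=\varepsilon+QS_0$ in $H^n$. The map $X^{(n)}\mapsto U$ is bounded and boundedly invertible, being block triangular with identity diagonal. Let $D=\operatorname{diag}(C,\dots,C)$, and let $\Sigma$ be the covariance operator of $S_0$.

(i) By Douglas' lemma, $Q=DT$ with $T$ bounded. The covariance of $U$ is $(I+DT\Sigma T^*)D$, and $E[\langle U,v\rangle S_0]=\Sigma T^*Dv$. The operator $I+DT\Sigma T^*$ is invertible, since a product of two non-negative operators has non-negative spectrum. So the best linear predictor of $S_0$ is $\Sigma T^*(I+DT\Sigma T^*)^{-1}U$. By (4.1), that of $S_n$ is a bounded operator of $X^{(n)}$. Now use (3.2), and note that $R$, being $C$ times a bounded operator, is Hilbert–Schmidt.

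(ii) Here $Q=D^{1/2}T$ with $T$ bounded. In the orthogonal decomposition
$$\langle U,v\rangle=\langle\varepsilon,v\rangle+\langle S_0,T^*D^{1/2}v\rangle,$$
the $L^2$-norm of the second term is at most a fixed multiple of that of the first. This property passes to limits, so $\mathcal H(U)\cap\mathcal H(S_0)=\{0\}$.

If $\sigma_{n,1}^2=\operatorname{tr}C$, the coordinates of $RS_n$ lie in $\mathcal H(U)$. By (4.1) so do those of $RF_0^nS_0$, which therefore vanishes. Then (4.1) contradicts Lemma 4.2.

(iii) Suppose that $g$ exists, and let $\zeta$ be a coordinate of $RS_n-gX^{(n)}$. Since $g$ is bounded,
$$\zeta=\langle S_0,v_0\rangle+\sum_{k=1}^n\langle\varepsilon_k,v_k\rangle$$
for some vectors $v_0,\dots,v_n$. The prediction equations read
$$0=E[\zeta X_k]=Cv_k+R\,E[\zeta S_{k-1}],\qquad k=1,\dots,n.$$
By transversality, $E[\zeta S_{k-1}]=0$ and $v_k=0$ for these $k$. Hence $\zeta\in\mathcal H(S_0)$ and $E[\zeta S_0]=0$, so $\zeta=0$. This again contradicts Lemma 4.2. $\square$

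Theorems 3.2, 3.3 and 4.1 combine to the following classification.

**Corollary 4.3.** *Let $q\ge1$, and let $R$ be as in (3.3), rescaled if necessary to ensure causality. Almost surely, for all $n\ge1$:*

| Regime | $\widehat X^G_{n+1}$ as an operator of $X^{(n)}$ | Error |
|---|---|---|
| $\sum\kappa_i^2/s_i^4<\infty$ | Hilbert–Schmidt | $\sigma_{n,1}^2>\operatorname{tr}C$ |
| $\sum\kappa_i^2/s_i^2<\infty=\sum\kappa_i^2/s_i^4$ | not bounded | $\sigma_{n,1}^2>\operatorname{tr}C$ |
| $\sum\kappa_i^2/s_i^2=\infty$ | not bounded | $\sigma_{n,1}^2=\operatorname{tr}C$ |

For $s_i=i^{-a}$ and $\kappa_i=i^{-b}$ the thresholds are $b=2a+\frac12$ and $b=a+\frac12$. By Corollary 3.4, the behaviour in the last row is also the generic one.

### 4.2 The exact order of the error of the vector predictor

The recovery in Theorem 3.2 uses arbitrarily fine details of a curve. We now determine how much of it can be achieved with $d$ scores.

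**Assumption 4.4.** We have $s_1=1$, and there is $c<\infty$ with $js_j\le c\,is_i$ for all $i\le j$. The process is
$$X_n=\varepsilon_n+\theta\varepsilon_{n-1},\qquad\langle\theta e_j,e_i\rangle=\kappa\,s_is_j\gamma_{ij},$$
where the $\gamma_{ij}$ are independent standard normal and $\kappa\ne0$ may depend on them.

The normalisation $s_1=1$ only fixes the units. For $x\ge1$ define the effective dimension and its iterates by
$$N(x)=\#\{j:xs_j^4\ge1\},\qquad N_0(d)=d,\qquad N_{k+1}(d)=N(N_k(d)).$$

In the rest of this section, the constants in $\lesssim$ and $\asymp$ may depend on $n$, $\kappa$, $(s_i)$ and the realisation of $(\gamma_{ij})$, but on nothing else. Non-negative operators are compared as quadratic forms.

**Theorem 4.5.** *Under Assumption 4.4, for almost every $(\gamma_{ij})$ and every fixed $n\ge1$, we have $\sigma_{n,1}^2=\operatorname{tr}C$ and*
$$E\|X_{n+1}-\widehat X_{n+1}\|^2-\sigma^2_{n,1}\asymp\frac{N_n(d)}{d},\qquad d\to\infty .$$

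We prepare the proof with three lemmas. The first collects estimates for the Gaussian matrix. The second solves the problem with a ridge penalty in place of truncation. The third allows us to return to the FPCs, which depend on $\theta$.

Write $\varrho(d)=N_n(d)/d$. Assumption 4.4 gives $s_j\lesssim1/j$, $\;1\le N(x)\lesssim x^{1/4}$, and
$$xs_j^4\lesssim(N(x)/j)^4,\qquad j>N(x).\tag{4.2}$$
Taking $j=N(2x)$ when this exceeds $N(x)$ shows that $N(2x)\lesssim N(x)$. Hence $\varrho(d')\asymp\varrho(d)$ whenever $d'\asymp d$. Moreover, $d\varrho(d)$ is non-decreasing and tends to infinity.

Identify $H$ with $\ell^2$ by means of $(e_i)$. Put $G=(\kappa\gamma_{ij})$, so that $\theta=C^{1/2}GC^{1/2}$. Let $\Pi_m$ be the projection on the first $m$ coordinates, and set
$$A_m=\operatorname{diag}\big(\min(1,m/j)\big)_{j\ge1},\qquad|x|^2=\sum_jj^2x_j^2 .$$
Note that $C^{1/2}\lesssim A_1$.

**Lemma 4.6.** *Almost surely the following hold.*

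*(i) $A_1GA_1$ is Hilbert–Schmidt, and $\|A_mGA_l\|^2\lesssim m+l$ for all $m,l\ge1$.*

*(ii) For all large $m$, the upper left $m\times\lfloor m/16\rfloor$ and $\lfloor m/16\rfloor\times m$ blocks of $G$ have smallest singular value $\gtrsim\sqrt m$.*

*(iii) For all $m\ge1$ and all $x$ with $|x|<\infty$,*
$$\|A_mGx\|^2\lesssim m\|x\|^2+|x|^2/m,\qquad m\|x\|^2\lesssim\|\Pi_mGx\|^2+|x|^2/m .$$

*Proof.* The sum $\sum_{i,j}\gamma_{ij}^2/(ij)^2$ has finite mean. The bounds of [6] with $u=\sqrt{I+J}$ and the Borel–Cantelli lemma give $\|\Pi_IG\Pi_J\|^2\lesssim I+J$ for all $I,J$. With $u=\sqrt m/4$ they give (ii).

Write $A_m^2=\int_0^1\Pi_{I(u)}\,du$ and $A_l^2=\int_0^1\Pi_{J(v)}\,dv$, where $\int I=\operatorname{tr}A_m^2\le2m$ and $\int J\le2l$. Applying $\|T\|^2=\|TT^*\|=\|T^*T\|$ and the triangle inequality twice, first to finite sections, we get
$$\|A_mGA_l\|^2\le\int_0^1\!\!\int_0^1\|\Pi_{I(u)}G\Pi_{J(v)}\|^2\,du\,dv\lesssim m+l .$$

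The first inequality in (iii) follows from (i) and $\|A_m^{-1}x\|^2\le\|x\|^2+|x|^2/m^2$. The second is trivial for bounded $m$. For large $m$ let $x'=x-\Pi_{\lfloor m/16\rfloor}x$, so that $\|x'\|\le16|x|/m$. By (ii) and the first inequality,
$$m\|x-x'\|^2\lesssim\|\Pi_mGx\|^2+\|A_mGx'\|^2\lesssim\|\Pi_mGx\|^2+|x|^2/m.\qquad\square$$

From now on we fix a realisation for which Lemma 4.6 holds. Define
$$r(m)=\inf_{g\in\mathcal S(H^n,H)}\Big\{E\|\theta\varepsilon_n-gX^{(n)}\|^2+s_m^2\|g\|_{\mathcal S}^2\Big\}.$$

**Lemma 4.7.** *We have $r(m)\lesssim\varrho(m)$ for all $m$, and $r(m)\gtrsim\varrho(m)$ for all large $m$.*

*Proof.* Abbreviate $N_k=N_k(m)$. Let $W=\operatorname{diag}(w_i)$ with $w_i=s_i^2/(s_i^2+s_m^2)$, and let $\Gamma=W^{1/2}G$. By Assumption 4.4,
$$\tfrac12\Pi_m\le W\lesssim A_m^2,\qquad1-w_i\lesssim i/m .$$
Lemma 4.6(iii) therefore gives
$$\|\Gamma x\|^2\lesssim m\|x\|^2+|x|^2/m,\qquad m\|x\|^2\lesssim\|\Gamma x\|^2+|x|^2/m.\tag{4.3}$$
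Let $\xi_k=(\langle\varepsilon_k,e_i\rangle/s_i)_{i\ge1}$. These coordinates are orthonormal over $k$ and $i$.

*Upper bound.* Add to each coordinate of $X_1,\dots,X_n$ an independent centred error of variance $s_m^2$. Then $r(m)$ is the error of the best linear predictor of $\theta\varepsilon_n=C^{1/2}GC\xi_n$ from the perturbed coordinates.

After dividing coordinate $i$ by $(s_i^2+s_m^2)^{1/2}$, the $k$-th observation is $\zeta_k+B\xi_{k-1}$ with $B=\Gamma C\in\mathcal S$. Here $\zeta_k$ has identity covariance, has cross-covariance $W^{1/2}$ with $\xi_k$, and is uncorrelated with all earlier variables.

Let $M_k$ be the error covariance of $\xi_k$ given the first $k$ observations, with $M_0=I$. The innovation of observation $k+1$ has covariance $I+BM_kB^*$ and cross-covariance $W^{1/2}$ with $\xi_{k+1}$. With $f(x)=x/(1+x)$ we obtain the Kalman recursion
$$\begin{aligned}M_{k+1}&=I-W^{1/2}(I+BM_kB^*)^{-1}W^{1/2}\\&=(I-W)+W^{1/2}f(BM_kB^*)W^{1/2}.\end{aligned}\tag{4.4}$$
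We claim that for $k=0,\dots,n$ and all $v$,
$$\langle M_kv,v\rangle\lesssim\frac{N_k}{m}\,\|A_{N_k}^{-1}v\|^2 ,\tag{4.5}$$
where the right side may be infinite. This is clear for $k=0$.

Assume (4.5) for $k$. The diagonal operator $b=CA_{N_k}^{-1}$ has entries $b_j=s_j^2\max(1,j/N_k)\lesssim1/j$. With $T=(N_k/m)^{1/2}\Gamma b$, the hypothesis gives $BM_kB^*\lesssim TT^*$.

For $u\in\ell^2$, the vector $x=(N_k/m)^{1/2}bu$ satisfies $|x|\lesssim\|u\|$. So (4.3) yields
$$N_k\|bu\|^2=m\|x\|^2\lesssim\|Tu\|^2+\|u\|^2,$$
that is, $I+N_kb^2\lesssim I+T^*T$. The function $f$ is operator monotone, and $f(tx)\le tf(x)$ for $t\ge1$. Hence
$$f(BM_kB^*)\lesssim f(TT^*)=T(I+T^*T)^{-1}T^*\lesssim m^{-1}\,\Gamma f(N_kb^2)\Gamma^* .$$
For $j>N_{k+1}$, (4.2) gives $N_kb_j^2\lesssim(N_{k+1}/j)^4+j^{-2}$. Thus $f(N_kb^2)\lesssim A_{N_{k+1}}^2$. By Lemma 4.6(i), the quadratic form of the second term in (4.4) is therefore
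$$\lesssim m^{-1}\|A_{N_{k+1}}G^*Wv\|^2\lesssim\frac{N_{k+1}}m\|A_{N_{k+1}}^{-1}v\|^2 .$$
The first term obeys the same bound, since $1-w_i\lesssim i/m$ and $i\le N_{k+1}\max(1,i/N_{k+1})^2$. This proves (4.5).

Finally, $A_{N_n}^{-1}\le A_1^{-1}$ and $CA_1^{-1}\lesssim A_1$, so
$$r(m)=\operatorname{tr}\big(C^{1/2}GC\,M_n\,(C^{1/2}GC)^*\big)\lesssim\frac{N_n}m\|A_1GA_1\|^2_{\mathcal S}\lesssim\varrho(m).$$

*Lower bound.* Let $\Lambda=CWG$. By Lemma 4.6(i),
$$|\Lambda x|+\|C^{1/2}Gx\|\lesssim\|A_1Gx\|\lesssim|x|.\tag{4.6}$$
For finitely supported $x_0\ne0$ put $x_k=\Lambda^kx_0$ and $u_k=(-1)^kC^{-1}x_k$. Then $u_k=-WGCu_{k-1}\in\ell^2$.

The random variable $\chi=\sum_{k=0}^n\langle\xi_k,u_k\rangle$ satisfies $E\chi^2=\sum_k\|u_k\|^2$ and $E[\chi\,\theta\varepsilon_n]=\pm C^{1/2}Gx_n$. For $1\le k\le n$,
$$y_k:=E[\chi X_k]=C^{1/2}(u_k+GCu_{k-1})=\pm C^{1/2}(I-W)Gx_{k-1}.$$
Since $w_i^2+s_i^2(1-w_i)^2/s_m^2=w_i$, we have
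$$\|u_k\|^2+\|y_k\|^2/s_m^2=\|\Gamma x_{k-1}\|^2.$$
For any $g$, apply the Cauchy–Schwarz inequality to
$$E[\chi\,\theta\varepsilon_n]=E[\chi(\theta\varepsilon_n-gX^{(n)})]+g(y_n,\dots,y_1).$$
Taking the infimum over $g$ gives
$$r(m)\ge\frac{\|C^{1/2}Gx_n\|^2}{\|C^{-1}x_0\|^2+\sum_{k=0}^{n-1}\|\Gamma x_k\|^2}.\tag{4.7}$$

We choose $x_0$ by a backward construction. Put $I_k=\lfloor N_k/16\rfloor$. Let $m$ be so large that $N_{k+1}\le I_k$ for $k<n$, and that Lemma 4.6(ii) applies to $N_1,\dots,N_n$. Start with $z_n=N_n^{1/2}e_1$.

Suppose that $1\le k\le n$, that $z_k$ is supported on the first $I_k$ coordinates, and that $\|C^{-1}z_k\|^2\lesssim N_k$. By Lemma 4.6(ii) there is $z_{k-1}$, supported on the first $N_k$ coordinates, with
$$\Pi_{I_k}Gz_{k-1}=W^{-1}C^{-1}z_k,\qquad\|z_{k-1}\|^2\lesssim N_k^{-1}\|W^{-1}C^{-1}z_k\|^2\lesssim1 .$$
Here we used $w_i\ge\frac12$ for $i\le m$. By the definition of $N_k$,
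$$\|C^{-1}z_{k-1}\|^2\lesssim s_{N_k}^{-4}\le N_{k-1},$$
so the construction continues down to $z_0$. Furthermore $\Pi_{I_k}\Lambda z_{k-1}=z_k$, and Lemma 4.6(i) gives
$$|\Lambda z_{k-1}-z_k|\lesssim\|(I-\Pi_{I_k})A_1Gz_{k-1}\|\lesssim N_k^{-1}\|A_{N_k}GA_{N_k}z_{k-1}\|\lesssim1 .$$

Take $x_0=z_0$. By (4.6) and induction, $|x_k-z_k|\lesssim1$ for all $k\le n$. For $k<n$ this implies $\|x_k\|\lesssim1$ and $|x_k|\lesssim N_{k+1}\le m$. Hence $\|\Gamma x_k\|^2\lesssim m$ by (4.3), and the denominator in (4.7) is $\lesssim m$. For the numerator, (4.6) gives
$$\|C^{1/2}Gx_n\|\ge N_n^{1/2}\|C^{1/2}Ge_1\|-O(1)\gtrsim N_n^{1/2}$$
for large $m$. $\square$

Since $C_X=C+\theta C\theta^*$, Weyl's inequalities give
$$\lambda_j\ge s_j^2,\qquad\lambda_{2j-1}\le(1+\|\theta\|^2)s_j^2 .\tag{4.8}$$

**Lemma 4.8.** *There is an integer $L_0$ such that, for all $d$ and all $g\in\mathcal S(H^n,H)$ with $g=gP_d$,*
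$$\|g\|_{\mathcal S}^2\lesssim s_{L_0d}^{-2}\,E\|gX^{(n)}\|^2 .$$

*Proof.* Let $v\in\operatorname{ran}P_d$ with $\|v\|=1$. Put $u_1=C^{1/2}C_X^{-1}v$ and $u_2=C^{1/2}\theta^*C_X^{-1}v$. By (4.8),
$$\|u_1\|^2+\|u_2\|^2=\langle C_X^{-1}v,v\rangle\le s_d^{-2}.$$
With $x=Cu_2$ we have $v=C^{1/2}(u_1+Gx)$ and $|x|\lesssim s_d^{-1}$.

Let $m\ge d$. Assumption 4.4 gives $(I-\Pi_m)C^{1/2}\lesssim s_mA_m$. Combining the two inequalities of Lemma 4.6(iii),
$$\|(I-\Pi_m)v\|\lesssim s_m(\|u_1\|+\|A_mGx\|)\lesssim s_m(\|u_1\|+\|\Pi_mGx\|+|x|).$$
Now $\|\Pi_mGx\|\le\|u_1\|+s_m^{-1}\|\Pi_mv\|$ and $s_m/s_d\lesssim d/m$. Therefore $1\lesssim d/m+\|\Pi_mv\|$. For a sufficiently large fixed $L_0$ and $m=L_0d$, we conclude that
$$\|v\|\lesssim\|\Pi_mv\|,\qquad v\in\operatorname{ran}P_d.$$

Now let $v_1,\dots,v_n\in\operatorname{ran}P_d$ and $v_{n+1}=0$. The coefficient of $\varepsilon_k$ in $\sum_k\langle X_k,v_k\rangle$ is $v_k+\theta^*v_{k+1}$, so
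$$E\Big(\sum_{k=1}^n\langle X_k,v_k\rangle\Big)^2\ge s_m^2\sum_{k=1}^n\|\Pi_m(v_k+\theta^*v_{k+1})\|^2 .$$
Also $\|v_k\|\lesssim\|\Pi_m(v_k+\theta^*v_{k+1})\|+\|v_{k+1}\|$. By backward induction, the right side of the display is $\gtrsim s_m^2\sum_k\|v_k\|^2$. Apply this to the components of each $g^*e_l$, and sum over $l$. $\square$

*Proof of Theorem 4.5.* The operator $\theta/\kappa$ has the form (3.3) with $\kappa_i=s_i$. Hence $\sigma_{n,1}^2=\operatorname{tr}C$ by Theorems 3.3 and 3.2.

Let $\delta(d)$ be the minimum of $E\|\theta\varepsilon_n-gX^{(n)}\|^2$ over all $g=gP_d$, attained at $g_d$. Then $\widehat X_{n+1}=P_dg_dX^{(n)}$. Since $\theta C\theta^*\le C_X$,
$$\delta(d)\le E\|X_{n+1}-\widehat X_{n+1}\|^2-\operatorname{tr}C\le\delta(d)+\sum_{l>d}\lambda_l .\tag{4.9}$$
By (4.8), the last sum is $\lesssim1/d\le\varrho(d)$. It remains to show that $\delta(d)\asymp\varrho(d)$.

For every $g\in\mathcal S(H^n,H)$ we have $E\|g(I-P_d)X^{(n)}\|^2\le n\lambda_{d+1}\|g\|^2_{\mathcal S}$. Using $gP_d$ as a competitor, (4.8) and Lemma 4.7 give
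$$\delta(d)\lesssim r(\lfloor d/2\rfloor+1)\lesssim\varrho(d).\tag{4.10}$$

For the converse we use a dyadic argument, as in the inverse theorems of approximation theory. Since $\delta$ is non-increasing, it suffices to consider $d=2^J$. For $1\le j\le J$, Lemma 4.8 and (4.10) yield
$$\|g_{2^j}-g_{2^{j-1}}\|_{\mathcal S}\lesssim s_{L_02^j}^{-1}\,\varrho(2^j)^{1/2}\lesssim2^{(j-J)/2}\,s_{L_0d}^{-1}\,\varrho(d)^{1/2}.$$
The last step uses Assumption 4.4 and $\varrho(2^j)\le2^{J-j}\varrho(d)$. The same bound with $j=0$ holds for $\|g_1\|_{\mathcal S}$. Summing over $j$,
$$\|g_d\|_{\mathcal S}^2\lesssim s_{L_0d}^{-2}\,\varrho(d).$$

Take $m=LL_0d$ with an integer $L$, so that $s_m/s_{L_0d}\lesssim1/L$. By Lemma 4.7 there are $c_1,c_2>0$, independent of $L$, such that for large $d$
$$\frac{c_1}{LL_0}\varrho(d)\le c_1\varrho(m)\le r(m)\le\delta(d)+s_m^2\|g_d\|^2_{\mathcal S}\le\delta(d)+\frac{c_2}{L^2}\varrho(d).$$
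A sufficiently large $L$ gives $\delta(d)\gtrsim\varrho(d)$. $\square$

## 5 Application to a standard simulation design

In the simulations of [2, Section 6], the innovations have independent coefficients in a finite basis, with standard deviations $j^{-1}$ or $1.2^{-j}$. The parameter is a rescaled matrix of independent centred normal entries, whose standard deviations are the products of those of the innovations. Aue and Klepsch [3] use a variant of this design for moving averages.

If the basis is not truncated, the MA$(1)$ model with this parameter satisfies Assumption 4.4 after a change of units. So does Brownian noise with a Brownian sheet as kernel. We have $N(x)\asymp x^{1/(4a)}$ for $s_j\asymp j^{-a}$, and $N(x)\asymp\log x$ for geometric decay. Writing $\log_n$ for the $n$-fold iterated logarithm, Theorem 4.5 gives the following orders of the additional error.

| $s_j$ | $\sum_{l>d}\lambda_l$ | one curve | two curves | $n$ curves |
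|---|---|---|---|---|
| $\asymp j^{-1}$ | $d^{-1}$ | $d^{-3/4}$ | $d^{-15/16}$ | $d^{-1+4^{-n}}$ |
| $j^{-a}$, $a\ge1$ | $d^{1-2a}$ | $d^{-1+1/(4a)}$ | $d^{-1+1/(4a)^2}$ | $d^{-1+(4a)^{-n}}$ |
| $\rho^{j-1}$, $0<\rho<1$ | $O(\rho^d)$ | $(\log d)/d$ | $(\log\log d)/d$ | $(\log_nd)/d$ |

In every case the additional error is of larger order than the unexplained variance. So the conclusion of [12, Theorem 4.11(ii)] does not survive without its hypothesis, which fails here by Corollary 4.3.

**Remark 5.1.** The restriction to fixed $n$ is essential. Suppose that $\|\theta\|<1$, and replace each $X_k$ by $P_dX_k$ in the sum in
$$\theta\varepsilon_n=-\sum_{k=1}^n(-\theta)^kX_{n+1-k}+(-1)^n\theta^{n+1}\varepsilon_0 .$$
By (4.9), the additional error is $O(\sum_{l>d}\lambda_l+\|\theta\|^{2n})$, uniformly in $n$ and $d$. This is a bound of the type obtained in [11]. In the geometric case the error is thus exponentially small when $n$ grows in proportion to $d$. For each fixed $n$ it decays more slowly than $1/d$, although $\sigma^2_{n,1}$ is the same for all $n$.

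## 6 Conclusions

For a causal functional ARMA process with injective noise covariance and generic Hilbert–Schmidt parameters, the functional best linear predictor needs one past curve. For the random operators (3.3) this holds almost surely when $\sum\kappa_i^2/s_i^2$ diverges. If $q\ge1$, the one-step predictor is then unbounded, and when the series converges no finite number of curves attains the error $\operatorname{tr}C$.

Dimension reduction makes the past useful again. Under Assumption 4.4, each additional curve applies the effective dimension $N$ once more to the numerator of the rate $N_n(d)/d$. For a fixed number of curves, the percentage of explained variance can therefore greatly understate the cost of truncation.

All our results concern exactly observed curves in infinite dimensions and known covariances, and the exact rate is proved only for the MA$(1)$ model. Higher orders and estimated principal components remain open.
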